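# Regularization by Subspace Recycling with Arbitrary Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recycling methods for large linear ill-posed problems repeatedly enlarge a search space and compress it again. The recycled space is therefore computed from noisy data and changes during the iteration, whereas the regularization theory of augmented methods treats a fixed space.

We analyze the residual-minimizing recycling iteration in Hilbert space, started with an empty recycle space and run in exact arithmetic, for an arbitrary compression rule. With exact data every rule converges. With noise level $\delta$, suppose we stop at a residual threshold $\varepsilon(\delta)\to0$, where $\varepsilon\ge\tau\delta$ and $\tau>1$. This regularizes for all rules and all bounded operators if and only if $\sqrt\delta=O(\varepsilon)$. In particular, the discrepancy principle can diverge with one recycled vector. Under Hölder source conditions we determine the worst-case error, up to constants, in terms of $\delta$, $\varepsilon$ and the number $m$ of compressions. The discrepancy principle loses a factor $\sqrt{1+m}$, until $m$ reaches the order of the largest possible iteration count. Rules that keep only Ritz vectors lose nothing: they are order optimal for every selection and every restart schedule.

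## 1. Introduction

A recycling method alternates between enlarging a search space and compressing it to a few vectors that are carried forward [5, 14]. For ill-posed problems, compression has been based on singular vectors, on the size or sparsity of solution coefficients, and on reduced basis decompositions [4]. In every case the retained vectors depend on the noise. We ask when such an iteration is a regularization method.

Ramlau, Soodhalter and Hutterer [13] proved that a regularization method remains one when it is augmented by a finite-dimensional space. Their constants depend on this space, which stays fixed as the noise tends to zero. They warn that a noisy space can make the projected problem more ill-posed, and they also report good results with vectors computed from noisy data.

Data-dependent spaces are understood in special cases. These include conjugate gradients [8, 11], steepest descent and related iterations [7], and nested rational Krylov spaces [9]. For compressed spaces, Chung, de Sturler and Jiang [4] compare with the uncompressed method after one compression. Pasha, de Sturler and Kilmer [12] prove convergence under repeated compression, in finite dimensions and for a fixed regularization parameter. We know of no regularization theory for general repeated compression.

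We consider
$$
Tx=y,\qquad \|y-y^\delta\|\le\delta, \tag{1.1}
$$
where $T:\mathcal X\to\mathcal Y$ is a linear operator between real Hilbert spaces, $\|T\|\le1$, and $y\in\mathcal R(T)$. The solution of minimal norm is $x^\dagger$.

The iteration starts from zero with an empty recycle space. Each step adds the current gradient to the recycle space, minimizes the residual over the enlarged space, and then keeps *any* subspace of it. We stop at the first iterate $x_n$ with residual norm at most $\varepsilon$, where $\varepsilon\ge\tau\delta$ and $\tau>1$. We prove the following.

1. With exact data, every rule converges strongly, and the error never exceeds the initial error (Corollary 5.2).

2. Let $x^\dagger=(T^*T)^{\mu/2}w$ with $\|w\|\le1$, and suppose at most $m$ compressions are made. For small $\varepsilon$, the worst error over operators, solutions, data and rules has the exact order
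$$
\mathcal E_\mu(\delta,\varepsilon,m)=\varepsilon^{\frac{\mu}{\mu+1}}+\delta\,\varepsilon^{-\frac1{\mu+1}}\min\Big\{\sqrt{1+m},\ \varepsilon^{-\frac1{\mu+1}}\Big\} \tag{1.2}
$$
(Theorems 5.4 and 7.2).

3. A threshold $\varepsilon(\delta)\to0$ makes every rule a regularization for every $T$ if and only if $\sqrt\delta=O(\varepsilon)$. Otherwise the error can tend to infinity, for a fixed $x^\dagger$ and with one recycled vector (Corollary 7.3).

4. For rules that keep the current iterate in the recycle space, $\varepsilon\to0$ and $\delta/\varepsilon\to0$ suffice (Theorem 5.5). For rules that keep only Ritz vectors, the discrepancy principle is order optimal for all $\mu>0$, uniformly in $m$ (Theorem 6.2).

The upper bounds rest on a spectral quantity that no enlargement, minimization or compression can increase. It is built from a matrix that Moser [10] used to study geodesics on an ellipsoid.

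Section 2 recalls the notions of regularization theory that we need, and Section 3 describes the iteration. Section 4 proves the spectral estimates, which Section 5 turns into error bounds. Section 6 treats Ritz vectors, and Section 7 contains the lower bounds.

## 2. Stopping rules and source conditions

We refer to [6] for background. Put $A=T^*T$ and $B=TT^*$, and let $E_\beta$ and $F_\beta$ be their spectral projectors for $[0,\beta)$. The low-frequency content of the data is
$$
\eta(\beta):=\|F_\beta y^\delta\|\le\delta+\|F_\beta y\|\le\delta+\sqrt\beta\,\|E_\beta x^\dagger\|. \tag{2.1}
$$
Since $x^\dagger\perp\mathcal N(T)$, we have $E_\beta x^\dagger\to0$ as $\beta\to0$.

Given iterates $x_j$ and a threshold $\varepsilon>0$ with $\varepsilon\ge\tau\delta$, the stopping index is
$$
n=\min\{j:\|y^\delta-Tx_j\|\le\varepsilon\}. \tag{2.2}
$$
The choice $\varepsilon=\tau\delta$ is the discrepancy principle. The stopped iteration is a *regularization* if $x_n\to x^\dagger$ as $\delta\to0$, for every $y\in\mathcal R(T)$ and all data satisfying (1.1).

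Rates are measured on the source sets
$$
\mathcal X_\mu=\{A^{\mu/2}w:\ w\perp\mathcal N(T),\ \|w\|\le1\},\qquad\mu\ge0 .
$$
After scaling, every $x^\dagger$ belongs to $\mathcal X_0$. For $\mu>0$, a method is *order optimal* if its error on $\mathcal X_\mu$ is $O(\delta^{\mu/(\mu+1)})$. The letter $C$ denotes constants that depend only on $\mu$ and $\tau$.

## 3. Recycling with compression

### 3.1. The iteration

> **Algorithm 1.** Set $x_0=0$ and $\mathcal U_0=\{0\}$. For $j=0,1,\dots$:
>
> 1. Compute $r_j=y^\delta-Tx_j$ and $g_j=T^*r_j$.
> 2. Set $\mathcal S_j=\mathcal U_j+\operatorname{span}\{g_j\}$.
> 3. Let $x_{j+1}$ minimize $\|y^\delta-Tx\|$ over $x_j+\mathcal S_j$.
> 4. Choose any subspace $\mathcal U_{j+1}\subset\mathcal S_j$.

A *rule* is any prescription for step 4. It may depend on the operator, the noise level, the data and the whole history. A *compression* is a step with $\mathcal U_{j+1}\ne\mathcal S_j$.

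The spaces $\mathcal S_j$ lie in $\mathcal R(T^*)$, so $T$ is injective on them and step 3 is well defined. Write $\rho_j=\|r_j\|$ and $s_j=x_{j+1}-x_j$. Step 3 is equivalent to the constraint $g_{j+1}\perp\mathcal S_j$. Hence
$$
g_j\perp\mathcal U_j,\qquad \rho_j^2-\rho_{j+1}^2=\|Ts_j\|^2=\langle g_j,s_j\rangle . \tag{3.1}
$$
Comparing $x_{j+1}$ with $x_j+g_j$ and using $\|T\|\le1$ gives
$$
\rho_j^2-\rho_{j+1}^2\ge\|g_j\|^2. \tag{3.2}
$$

### 3.2. Examples of rules

The rule $\mathcal U_{j+1}=\{0\}$ gives steepest descent. Each of the rules $\mathcal U_{j+1}=\mathcal S_j$ and $\mathcal U_{j+1}=\operatorname{span}\{s_j\}$ gives conjugate gradients for the normal equations.

Let $Q$ be the orthogonal projector onto $T\mathcal U_j$. Until the next compression, the gradients $g_j,g_{j+1},\dots$ span the Krylov spaces of $T^*(I-Q)T$ with starting vector $g_j$. Algorithm 1 thus contains the recycled Golub–Kahan method of [4] with any of its compression strategies, when the Tikhonov parameter is zero and no initial space is supplied.

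## 4. Spectral estimates for the recycled space

For a symmetric matrix $M$ and a subspace $\mathcal W$, let $M_{\mathcal W}$ be the operator on $\mathcal W$ obtained by restricting the quadratic form of $M$. If $M_{\mathcal W}$ has eigenvalues $\nu_i$, put
$$
\Phi(M_{\mathcal W})=\prod_i\max\{\nu_i,1\},\qquad \Psi(M_{\mathcal W})=\sum_i(\nu_i-1)_+ .
$$
Zero eigenvalues affect neither quantity.

**Lemma 4.1.** *Let $\Gamma$ be $\Phi$ or $\Psi$. Then $\Gamma(M_{\mathcal W})$ is nondecreasing in $M$ and in $\mathcal W$. If $M_{\mathcal W}\ge0$, then*
$$
\Phi(M_{\mathcal W})=\max_{\mathcal Z\subset\mathcal W}\det M_{\mathcal Z},\qquad
\Psi(M_{\mathcal W})=\max_{\mathcal Z\subset\mathcal W}\operatorname{tr}(M-I)_{\mathcal Z}, \tag{4.1}
$$
*where the maxima are over subspaces and the empty determinant is $1$. For every vector $v$, the function $\kappa\mapsto\Gamma((M-\kappa vv^\top)_{\mathcal W})$ is convex on any interval on which its argument is positive semidefinite.*

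*Proof.* The min-max principle gives the monotonicity and shows that the maxima in (4.1) do not exceed the left-hand sides. Equality holds for the span of the eigenvectors with $\nu_i>1$. Since $vv^\top$ has rank at most one, the determinant and trace of $(M-\kappa vv^\top)_{\mathcal Z}$ are affine in $\kappa$. A maximum of affine functions is convex. ∎

We use the two complementary filters
$$
\psi_\beta(\lambda)=\min\{\lambda/\beta,1\},\qquad \chi_\beta(\lambda)=1-\psi_\beta(\lambda)=(1-\lambda/\beta)_+ .
$$

**Theorem 4.2.** *For every rule, every $j\ge0$ and every $\beta>0$,*
$$
\langle r,\psi_\beta(B)r\rangle\ge\rho_j^2-\eta(\beta)^2\qquad\text{for all } r\in r_j+T\mathcal U_j, \tag{4.2}
$$
$$
\rho_j^2\,\langle u,\chi_\beta(A)u\rangle\le\eta(\beta)^2\|u\|^2\qquad\text{for all } u\in\mathcal S_j. \tag{4.3}
$$
*If $y^\delta=y$, then also*
$$
\|x_j-x^\dagger\|^2\le\|E_\beta x^\dagger\|^2+\rho_j^2/\beta. \tag{4.4}
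$$

*Proof.* Fix $j$ and $\beta$. The claims are trivial if $\rho_j=0$, so assume $\rho_j>0$.

*Step 1: reduction to a matrix.* Removing the component of $y^\delta$ in $\mathcal N(T^*)$ allows the same iterates and spaces. It lowers $\rho_j^2$ and $\eta(\beta)^2$ by the same amount. This leaves (4.2) unchanged and strengthens (4.3). We may therefore assume that the measure $d\|F_\lambda y^\delta\|^2$ has no atom at zero.

The residuals, iterates and search vectors up to index $j$ have the form $p(B)y^\delta$ or $T^*p(B)y^\delta$, with polynomials $p$ of bounded degree. Consider their inner products and the terms of (4.2) and (4.3). Each is the integral of a function that is a polynomial of bounded degree on $(0,\beta)$ and on $[\beta,\infty)$.

On each of these intervals, replace the measure by a Gaussian quadrature rule of sufficiently high order, unless it is already finitely supported there. The weights are positive, the nodes stay in their interval, and all the integrals are preserved. For (4.4), apply this construction to the finite measure $\lambda^{-1}d\|F_\lambda y\|^2$ instead.

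The same polynomials then describe a run of Algorithm 1 for a positive definite diagonal matrix. It suffices to treat such a $T$. In this case $A=B=T^2$.

*Step 2: a monotone quantity.* Put $H=\beta A^{-1}$ and $e_i=T^{-1}r_i$. For $r\ne0$ define
$$
M(r)=H-\frac{\beta}{\|r\|^2}(T^{-1}r)(T^{-1}r)^\top=H^{1/2}\Big(I-\frac{rr^\top}{\|r\|^2}\Big)H^{1/2}.
$$
Then $0\le M(r)\le H$ and $M(r)Tr=0$. The nonzero eigenvalues of $M(r)$ are those of $H_{r^\perp}$.

Let $\Gamma\in\{\Phi,\Psi\}$ and $i\le j$. The vector $g_i=Tr_i$ lies in $\mathcal U_i^\perp$ and in the kernel of $M(r_i)$. Passing from $\mathcal U_i^\perp$ to $\mathcal S_i^\perp$ therefore removes only a zero eigenvalue, and
$$
\Gamma_i:=\Gamma\big(M(r_i)_{\mathcal U_i^\perp}\big)=\Gamma\big(M(r_i)_{\mathcal S_i^\perp}\big). \tag{4.5}
$$
We claim that
$$
V_i=\rho_i^2\,\big(\Gamma(H)-\Gamma_i\big)
$$
is nonincreasing. For $i<j$ consider
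$$
\varphi(\kappa)=\Gamma(H)-\Gamma\big((H-\kappa\beta e_{i+1}e_{i+1}^\top)_{\mathcal S_i^\perp}\big),\qquad0\le\kappa\le\rho_{i+1}^{-2}.
$$
By Lemma 4.1, $\varphi$ is concave and $\varphi(0)\ge0$. Hence $\varphi(\kappa)/\kappa$ is nonincreasing.

Since $e_i-e_{i+1}\in\mathcal S_i$, equation (4.5) gives $V_i=\rho_i^2\varphi(\rho_i^{-2})$. Since $\mathcal S_i^\perp\subset\mathcal U_{i+1}^\perp$, we have $V_{i+1}\le\rho_{i+1}^2\varphi(\rho_{i+1}^{-2})$. As $\rho_{i+1}\le\rho_i$, the claim follows.

To bound $V_0$, take $\mathcal Z=\mathcal R(E_\beta)$ in (4.1). For this space,
$$
\det M(r_0)_{\mathcal Z}=\Phi(H)\Big(1-\frac{\eta(\beta)^2}{\rho_0^2}\Big),\qquad
\operatorname{tr}(M(r_0)-I)_{\mathcal Z}=\Psi(H)-\frac{\beta\|E_\beta e_0\|^2}{\rho_0^2}.
$$
Writing $\Phi_j$ and $\Psi_j$ for the two versions of $\Gamma_j$, we obtain from $V_j\le V_0$ that
$$
\Phi_j\ge\Phi(H)\Big(1-\frac{\eta(\beta)^2}{\rho_j^2}\Big),\qquad
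\Psi_j\ge\Psi(H)-\frac{\beta\|E_\beta e_0\|^2}{\rho_j^2}. \tag{4.6}
$$

*Step 3: the estimates.* Let $\tilde H=\psi_\beta(A)^{-1}$. Then $\tilde H\ge H$, $\tilde H\ge I$, $\det\tilde H=\Phi(H)$ and $\operatorname{tr}(\tilde H-I)=\Psi(H)$. For $v\ne0$, Cramer's rule gives
$$
\Phi(H_{v^\perp})\le\det\tilde H_{v^\perp}=\Phi(H)\,\frac{\langle v,\psi_\beta(A)v\rangle}{\|v\|^2}. \tag{4.7}
$$

If $0\ne u\in\mathcal S_j$, then $\Phi_j\le\Phi(H_{u^\perp})$ by (4.5). Now (4.6) and (4.7) give (4.3).

If $r\in r_j+T\mathcal U_j$, then $\|r\|\ge\rho_j$ by (3.1), and $T^{-1}r-e_j\in\mathcal U_j$. Thus $M(r_j)_{\mathcal U_j^\perp}\le M(r)_{\mathcal U_j^\perp}$, and so $\Phi_j\le\Phi(M(r))=\Phi(H_{r^\perp})$. It follows that
$$
\langle r,\psi_\beta(B)r\rangle\ge\|r\|^2\big(1-\eta(\beta)^2/\rho_j^2\big)_+,
$$
which implies (4.2).

Finally,
$$
\Psi_j\le\Psi(\tilde H_{r_j^\perp})=\Psi(H)-\frac{\langle r_j,(\tilde H-I)r_j\rangle}{\rho_j^2}\le\Psi(H)-\frac{\beta\|e_j\|^2-\rho_j^2}{\rho_j^2}.
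$$
For exact data $e_i=x^\dagger-x_i$, and comparison with (4.6) gives (4.4). ∎

**Remark 4.3.** For a one-dimensional $\mathcal U$, the matrix $M(r)_{\mathcal U^\perp}$ is, up to scaling, the one that Moser [10] attaches to a tangent line of the ellipsoid $\{x:\|y^\delta-Tx\|=\|r\|\}$. Its spectrum is constant along geodesics. Step 2 uses this matrix for tangent spaces of any dimension and for a shrinking ellipsoid.

## 5. Regularization for arbitrary rules

### 5.1. Conditioning and termination

Let $x^\dagger\in\mathcal X_\mu$ and $\gamma=(1-1/\tau)/2$. For $i\ge0$ put
$$
\varepsilon_i=2^i\varepsilon,\qquad I_i=\{j:\varepsilon_i<\rho_j\le2\varepsilon_i\}.
$$
The sets $I_i$ are intervals of integers that partition the indices before the stop. If $I_i\neq\emptyset$, then $\varepsilon_i<\rho_0\le1+\varepsilon_i/\tau$, so $\gamma\varepsilon_i<1$. We consider only those $i$ with $\gamma\varepsilon_i<1$.

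Let $\beta_i$ be the largest $\beta\in(0,1]$ with $\|F_\beta y\|\le\gamma\varepsilon_i$. Define
$$
\theta_i=\sqrt{\gamma\beta_i},\qquad \Sigma_p=\sum_i\theta_i^{-p}\quad(p=1,2).
$$
These numbers depend neither on the noise nor on the rule.

**Lemma 5.1.** *For every rule and every $j\in I_i$,*
$$
\|Tu\|\ge\theta_i\|u\|\quad(u\in\mathcal S_j),\qquad \|T^*r\|\ge\theta_i\rho_j\quad(r\in r_j+T\mathcal U_j). \tag{5.1}
$$
*Moreover, $|I_i|\le4\theta_i^{-2}$ and $\Sigma_p\le C\varepsilon^{-p/(\mu+1)}$. For fixed $x^\dagger$ we have $\Sigma_p=o(\varepsilon^{-p/(\mu+1)})$ as $\varepsilon\to0$.*

*Proof.* By (2.1), $\eta(\beta_i)\le(1-\gamma)\varepsilon_i$. Hence $\rho_j^2-\eta(\beta_i)^2\ge\gamma\rho_j^2$. Since $\lambda\ge\beta\psi_\beta(\lambda)$, the estimates (4.3) and (4.2) give (5.1).

By (3.2), each $j\in I_i$ lowers the squared residual by at least $\theta_i^2\varepsilon_i^2$. The total decrease over $I_i$ is at most $4\varepsilon_i^2$, which bounds $|I_i|$.

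Finally, $\|F_\beta y\|\le\beta^{(\mu+1)/2}\|E_\beta w\|$. Thus $\beta_i\ge(\gamma\varepsilon_i)^{2/(\mu+1)}$, and $\varepsilon^{p/(\mu+1)}\Sigma_p$ is dominated by a geometric series. For fixed $w$ we have $E_\beta w\to0$, so $\beta_i\varepsilon^{-2/(\mu+1)}\to\infty$ for each $i$. Dominated convergence gives the last claim. ∎

The first inequality in (5.1) addresses the concern of [13] about noisy spaces. Before the discrepancy principle is met, no rule can produce a space on which $T$ has a singular value below $\delta^{1/(\mu+1)}/C$.

**Corollary 5.2.** *With exact data, every rule satisfies $\|x_j-x^\dagger\|\le\|x^\dagger\|$ for all $j$, and $x_j\to x^\dagger$.*

*Proof.* For the first claim, let $\beta\to\infty$ in (4.4). Lemma 5.1 with $\delta=0$ shows that every positive threshold is reached, so $\rho_j\to0$. Now let $j\to\infty$ and then $\beta\to0$ in (4.4). ∎

### 5.2. Error estimates

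Each search space obeys (5.1), but noise can accumulate as the iterate moves through many different spaces. The next result measures this by a weighted path length.

**Proposition 5.3.** *Suppose that $x_n=\sum_kd_k$ with $d_k\in\mathcal S_{j_k}$ and $j_k<n$. Put $\ell=\sum_k\|d_k\|/\rho_{j_k}$. Then, for all $\beta>0$,*
$$
\|x_n-x^\dagger\|\le5\|E_\beta x^\dagger\|+\frac{5\varepsilon}{\sqrt\beta}+4\delta\ell. \tag{5.2}
$$

*Proof.* Let $b=\min\{\beta/2,\ell^{-2}\}$ and $a=\|E_\beta x^\dagger\|$. Since $E_b\le2\chi_{2b}(A)$, the estimates (4.3) and (2.1) give
$$
\|E_b(x_n-x^\dagger)\|\le\sqrt2\,\eta(2b)\,\ell+a\le\sqrt2\,\delta\ell+3a. \tag{5.3}
$$

For the remaining frequencies put $f(\lambda)=1/\max\{\lambda,b\}$. Then
$$
f(\lambda)\le\frac{1+\chi_\beta(\lambda)}{\beta}+2\int_b^\beta\chi_t(\lambda)\,\frac{dt}{t^2}.
$$
Indeed, the right-hand side is nonincreasing, equals $1/\lambda$ on $[b,\beta]$, and equals $1/\beta$ beyond $\beta$.

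Estimate (4.2) with $r=r_n$ says that $\langle r_n,\chi_t(B)r_n\rangle\le\eta(t)^2$. By Fubini's theorem,
$$
\begin{aligned}
\|f(B)^{1/2}r_n\|^2&\le\frac{\rho_n^2+\eta(\beta)^2}{\beta}+2\int_b^\beta\frac{\eta(t)^2}{t^2}\,dt\\
&\le\frac{\varepsilon^2}{\beta}+2\|f(B)^{1/2}F_\beta y^\delta\|^2
\le\frac{\varepsilon^2}{\beta}+2\Big(a+\frac{\delta}{\sqrt b}\Big)^2 .
\end{aligned}
$$
Since $T(x^\dagger-x_n)=r_n+y-y^\delta$, we obtain
$$
\|(I-E_b)(x_n-x^\dagger)\|\le\|f(B)^{1/2}T(x_n-x^\dagger)\|\le\frac{\varepsilon}{\sqrt\beta}+\sqrt2\,a+(1+\sqrt2)\frac{\delta}{\sqrt b}.
$$
Add (5.3), and use $b^{-1/2}\le\ell+\sqrt{2/\beta}$ and $\delta\le\varepsilon$. ∎

**Theorem 5.4.** *Let $\mu\ge0$, $x^\dagger\in\mathcal X_\mu$ and $\varepsilon\ge\tau\delta>0$. Run Algorithm 1 with any rule and stop by (2.2).*

*(a) We have $n\le C\varepsilon^{-2/(\mu+1)}$. If at most $m$ compressions occur before the stop, then*
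$$
\|x_n-x^\dagger\|\le C\,\mathcal E_\mu(\delta,\varepsilon,m).
$$

*(b) If $\varepsilon(\delta)\to0$ and $\delta^{(\mu+1)/2}=O(\varepsilon(\delta))$, then $x_n\to x^\dagger$ as $\delta\to0$, uniformly over the rules and the data.*

*Proof.* Lemma 5.1 gives $n\le4\Sigma_2$.

Cut each $I_i$ after every index at which a compression occurs. This produces $N_i\le\min\{1+m,4\theta_i^{-2}\}$ blocks. Within a block $\{a,\dots,b\}$ the spaces $\mathcal S_j$ are nested. Hence $d=x_{b+1}-x_a$ lies in $\mathcal S_b$, and $\|Td\|^2=\rho_a^2-\rho_{b+1}^2$ because $r_{b+1}\perp T\mathcal S_b$.

These squares sum to at most $4\varepsilon_i^2$ over the blocks of $I_i$. By (5.1) and the Cauchy–Schwarz inequality, the corresponding terms $\|d\|/\rho_b$ sum to at most $2\sqrt{N_i}/\theta_i$. Proposition 5.3 therefore applies with
$$
\ell\le\min\{2\sqrt{1+m}\,\Sigma_1,\ 4\Sigma_2\}.
$$
For (a), take $\beta=\varepsilon^{2/(\mu+1)}$ in (5.2). For (b), take $\beta=\varepsilon$ and use $\delta\Sigma_2=\delta\cdot o(\varepsilon^{-2/(\mu+1)})\to0$. ∎

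With the discrepancy principle, part (a) gives
$$
\|x_n-x^\dagger\|\le C\sqrt{1+m}\;\delta^{\mu/(\mu+1)}.
$$
A bounded number of compressions thus preserves order optimality, whatever is kept. Without any bound on $m$, the choice $\varepsilon=\delta^{(\mu+1)/(\mu+2)}$ gives the rate $O(\delta^{\mu/(\mu+2)})$.

### 5.3. Keeping the current iterate

The methods of [4, 12] add the current iterate to the compressed space. In Algorithm 1 this practice rules out blow-up.

**Theorem 5.5.** *Suppose that the rule satisfies $x_j\in\mathcal U_j$ for all $j$, and let $\tau\delta\le\varepsilon(\delta)\to0$. Then, for every $x^\dagger$, the stopped iterates converge weakly to $x^\dagger$, and*
$$
\limsup_{\delta\to0}\|x_n-x^\dagger\|\le\frac{\|x^\dagger\|}{\sqrt{\tau^2-1}}.
$$
*If $\delta/\varepsilon\to0$, the method is a regularization.*

*Proof.* Fix $K>0$ and put $\beta=K^2\varepsilon^2$. By (2.1), $\eta(\beta)/\varepsilon\le1/\tau+o(1)$. Either $n=0$, or $x_n\in\mathcal S_{n-1}$ and $\rho_{n-1}>\varepsilon$. In both cases (4.3) gives
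$$
\Big(1-\frac{\eta(\beta)^2}{\varepsilon^2}\Big)^{1/2}\|x_n\|\le\|\psi_\beta(A)^{1/2}x_n\|\le\|x^\dagger\|+\frac{\|T(x_n-x^\dagger)\|}{\sqrt\beta}\le\|x^\dagger\|+\frac2K .
$$
Since $K$ is arbitrary, $\limsup\|x_n\|^2\le\|x^\dagger\|^2\tau^2/(\tau^2-1)$.

The iterates are thus bounded, lie in $\mathcal N(T)^\perp$, and satisfy $Tx_n\to y$. Hence they converge weakly to $x^\dagger$, and $\|x_n-x^\dagger\|^2=\|x_n\|^2-\|x^\dagger\|^2+o(1)$. If $\delta/\varepsilon\to0$, we may take $\tau$ arbitrarily large. ∎

**Remark 5.6.** A fixed finite-dimensional space $\mathcal U\perp\mathcal N(T)$ can be kept in addition, as in [13]. Let $Q$ be the orthogonal projector onto $T\mathcal U$, and put $P=(T|_{\mathcal U})^{-1}QT$. Apply Algorithm 1 to $(I-Q)Tt=(I-Q)y^\delta$ and set
$$
x_n=(T|_{\mathcal U})^{-1}Qy^\delta+(I-P)t_n .
$$
The minimal-norm solution $t^\dagger$ of the exact projected problem satisfies $x^\dagger-t^\dagger\in\mathcal U$. Hence $\|x_n-x^\dagger\|\le O(\delta)+\|I-P\|\,\|t_n-t^\dagger\|$. Our upper bounds transfer in this way, with source conditions referring to the projected operator.

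## 6. Recycling of Ritz vectors

We call a rule a *Ritz rule* if each $\mathcal U_{j+1}$ is spanned by eigenvectors of $A_{\mathcal S_j}$, that is, by right singular vectors of $T|_{\mathcal S_j}$. Any selection is allowed, including all or none, and it may change at every step. This covers restarts at arbitrary times, truncated singular value compression, and thick restarts of the kind used in [1, 3].

The inclusion in the next lemma is the familiar Krylov property of thick restarting [1, 15]. We need its consequence for the step length.

**Lemma 6.1.** *For a Ritz rule and $j<n$, we have $A\mathcal U_j\subset\mathcal S_j$ and*
$$
\|s_j\|\cdot\min_{r\in r_j+T\mathcal U_j}\|T^*r\|=\rho_j^2-\rho_{j+1}^2. \tag{6.1}
$$

*Proof.* By (5.1), $g_j\ne0$ for $j<n$. Then (3.1) and (3.2) show that $s_j\notin\mathcal U_j$, so $\mathcal S_j=\mathcal U_j+\operatorname{span}\{s_j\}$.

The inclusion is trivial for $j=0$. If it holds for $j$, then $As_j=g_j-g_{j+1}$ gives $A\mathcal S_j\subset\mathcal S_j\oplus\operatorname{span}\{g_{j+1}\}$, and this sum is orthogonal. For an eigenpair $(\lambda,u)$ of $A_{\mathcal S_j}$, the vector $Au-\lambda u$ is orthogonal to $\mathcal S_j$ and hence is a multiple of $g_{j+1}$. Thus $A\mathcal U_{j+1}\subset\mathcal S_{j+1}$.

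Since $A$ is injective on $\mathcal U_j$, the space $A\mathcal U_j$ is a hyperplane in $\mathcal S_j$. Its normal is $s_j$, because $\langle s_j,Au\rangle=\langle g_j-g_{j+1},u\rangle=0$ for $u\in\mathcal U_j$. The minimum in (6.1) is therefore
$$
\operatorname{dist}(g_j,A\mathcal U_j)=\langle g_j,s_j\rangle/\|s_j\|,
$$
and (3.1) completes the proof. ∎

**Theorem 6.2.** *Algorithm 1 with any Ritz rule, stopped by the discrepancy principle with any $\tau>1$, is a regularization. For $x^\dagger\in\mathcal X_\mu$,*
$$
\|x_n-x^\dagger\|\le C\delta^{\mu/(\mu+1)},
$$
*where $C$ is independent of the rule, the memory size and the number of compressions.*

*Proof.* Use Proposition 5.3 with $d_j=s_j$. By (6.1) and (5.1),
$$
\ell\le\sum_i\sum_{j\in I_i}\frac{\rho_j^2-\rho_{j+1}^2}{\theta_i\rho_j^2}\le4\Sigma_1 .
$$
Taking $\beta=\varepsilon^{2/(\mu+1)}$ in (5.2) gives the rate. For general $x^\dagger$, take $\beta=\varepsilon$ and use $\Sigma_1=o(1/\varepsilon)$. ∎

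The case without compression is Nemirovskii's theorem on conjugate gradients [11].

## 7. Lower bounds

### 7.1. A finite-dimensional model

The idea of the construction is as follows. A large eigenvalue produces the slow zigzag of steepest descent [2]. During this slow phase the rule turns its single recycled vector gradually towards the gradient. The iterate then circles the residual ellipsoid and drifts along its longest axis.

The model is rescaled, so we drop the normalization $\|T\|\le1$ in this subsection.

**Lemma 7.1.** *For each $\lambda_0\in(0,1/4]$ there are $c,\Delta_0>0$ with the following property. Let $T$ be a positive diagonal $d\times d$ matrix with*
$$
A=T^2=N^2\oplus N^2L\oplus\operatorname{diag}(1,4)\oplus N^{-2},\qquad\lambda_0I\le L\le\tfrac14I,
$$
*where the block $L$ may be absent. Write $v=(v^t,v^M,v^c,v^b)$ for the top, middle, core and bottom components. Suppose that $z:=r_0^b\in(0,1]$ and*
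$$
\Delta:=N^{-1}+|N^2g_0^t-3/\sqrt2|+N^2\|g_0^M\|+\|g_0^c-(1,1)\|\le\Delta_0 .
$$
*Then there are a run of Algorithm 1 with $\dim\mathcal U_j\le1$ and an index $J\le N^2$ such that*
$$
\|r_j^c\|>\tfrac12\quad(j\le J),\qquad x_j^b\ge cNz\quad(j\ge J),\qquad r_{J+d}=0 .
$$

*Proof.* We first fix a small $h>0$ depending on $\lambda_0$, and then take $\Delta_0\le h^3$ small. The constants in $O(\cdot)$ and $\asymp$ are absolute, and $\asymp$ includes positivity. The symbol $o(1)$ denotes quantities that tend to zero with $\Delta$, for fixed $h$ and $\lambda_0$, uniformly in everything else.

Put $\phi=h/N$ and $J=\lfloor hN^2\rfloor$. For $1\le j<J$ we take $\mathcal U_j=\operatorname{span}\{u_j\}$, where
$$
u_1=g_0,\qquad u_{j+1}=u_j+\phi_jg_j,
$$
and $\phi_j$ is chosen so that $u_{j+1}^t=-\phi g_{j+1}^t$. The estimates below show that $g_j^t\neq0$, so this is possible. The step is $s_j=\alpha_jg_j+\xi_ju_j$, with
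$$
\alpha_j=\frac{\|g_j\|^2}{\langle Ag_j,g_j\rangle-\langle Ag_j,u_j\rangle^2/\langle Au_j,u_j\rangle},\qquad
\xi_j=-\alpha_j\frac{\langle Ag_j,u_j\rangle}{\langle Au_j,u_j\rangle}. \tag{7.1}
$$
Let $t_j=|g_j^t|/\|g_j^c\|$.

*The first two steps.* Step $0$ is steepest descent with step length $\alpha_0=2/5+o(1)$. Hence
$$
g_1^t=-\tfrac{3\sqrt2}{5}+o(1),\qquad g_1^c=(\tfrac35,-\tfrac35)+o(1),\qquad g_1^M=o(1).
$$
We have $\langle Ag_1,u_1\rangle=-\|g_1\|^2/\alpha_0$ and $\langle Au_1,u_1\rangle=5+o(1)$. So (7.1) gives $N^2\alpha_1=2+o(1)$ and $0<\xi_1=O(N^{-2})$. It follows that $g_2^t=-g_1^t+o(1)$ and $\phi_1=\phi(1+o(1))$, and that
$$
t_2=1+o(1),\quad \|r_2^c\|^2=\tfrac9{20}+o(1),\quad \|u_2^c\|^2=2+o(1),\quad \|g_2^M\|+\|u_2^M\|/\phi=o(1).
$$
Also, $x_2^b$ and $u_2^b$ are nonnegative and $O(z/N)$.

*The induction.* We show for $2\le j\le J$ that
$$
\begin{gathered}
\tfrac12\le t_j\le2,\qquad \tfrac12<\|r_j^c\|\le1,\qquad1\le\|u_j^c\|\le2,\\
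z/2\le r_j^b\le z,\qquad0\le u_j^b\le1,\qquad\|g_j^M\|+\|u_j^M\|/\phi\le h .
\end{gathered} \tag{7.2}
$$
This holds for $j=2$. Assume it for all indices $i$ with $2\le i\le j$, where $j<J$. Then $|g_i^t|\asymp\|g_i^c\|\asymp1$. Using $u_i^t=-\phi g_i^t$ and $N\ge h^{-3}$, we find $\langle Au_i,u_i\rangle\asymp1$ and
$$
\langle Ag_i,g_i\rangle=N^2(g_i^t)^2(1+O(h^2)),\qquad \langle Ag_i,u_i\rangle=-hN(g_i^t)^2(1+O(h^2)).
$$
By (7.1),
$$
a_i:=N^2\alpha_i=1+t_i^{-2}+O(h^2)\in[1.2,\,5.1],\qquad \xi_i\asymp\phi,\qquad\omega_i:=N^2\phi\,\xi_i\asymp h^2 .
$$
The top component satisfies $g_{i+1}^t=(1-a_i+\omega_i)g_i^t$. Therefore $\phi_i=(a_i-\omega_i)\phi\asymp\phi$. We now verify (7.2) for $j+1$.

*Middle components.* Put $p_i=g_i^M$ and $\zeta_i=p_i+Lu_i^M/\phi$. The recursions for $g_i$ and $u_i$ become
$$
p_{i+1}=\big((1+\omega_i)I-a_iL\big)p_i-\omega_i\zeta_i,\qquad
\zeta_{i+1}=(1-\omega_i)\zeta_i+\omega_i(I-L)p_i .
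$$
We have $\|I-a_iL\|\le1-\lambda_0$, and $\omega_i\le\lambda_0/4$ for small $h$. Hence
$$
2\|\zeta_{i+1}\|+\|p_{i+1}\|\le(1-\omega_i/2)\big(2\|\zeta_i\|+\|p_i\|\big).
$$
The initial value is $o(1)$. This yields $\sum_{i=2}^{j+1}\|p_i\|=o(1)$ and $\|u_{j+1}^M\|/\phi=o(1)$.

*Bottom components.* Here
$$
u_{i+1}^b=u_i^b+\phi_ir_i^b/N,\qquad x_{i+1}^b=x_i^b+\alpha_ir_i^b/N+\xi_iu_i^b .
$$
Consequently
$$
u_i^b-u_2^b\asymp(i-2)\,hz/N^2\qquad(2<i\le j+1). \tag{7.3}
$$
It follows that $0\le u_i^b=O(h^2z)$ for these $i$, and that $0\le x_{j+1}^b=O(h^4Nz)$. Thus $r_{j+1}^b=z-x_{j+1}^b/N$ lies between $(1-O(h^4))z$ and $z$.

*Core components.* By (3.1),
$$
\rho_i^2-\rho_{i+1}^2=\alpha_i\|g_i\|^2=O(N^{-2}),\qquad \|u_{i+1}\|^2-\|u_i\|^2=\phi_i^2\|g_i\|^2=O(N^{-2}).
$$
The total changes over at most $hN^2$ steps are $O(h)$. The top and middle components of $r_i$ and $u_i$ are $o(1)$ for $2\le i\le j+1$, and the bottom components change by $O(h^2)$. Hence $\|r_{j+1}^c\|^2=9/20+O(h)$ and $\|u_{j+1}^c\|^2=2+O(h)$.

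*The ratio $t_j$.* Since $g_{i+1}^c-g_i^c=O(1/N)$, we have
$$
\langle g_i^c,g_{i+1}^c\rangle=\|g_i^c\|\,\|g_{i+1}^c\|+O(N^{-2}).
$$
The relation $g_i\perp g_{i+1}$ then gives $t_it_{i+1}=1+O(N^{-2}+\|p_i\|)$. Taking logarithms and summing the errors, we get $|\log t_{j+1}|\le O(h)+o(1)$. This completes the induction.

*Conclusion.* By (7.3),
$$
x_J^b\ge\sum_{i=2}^{J-1}\xi_i(u_i^b-u_2^b)\asymp\frac hN\cdot\frac{hz}{N^2}\cdot J^2\asymp h^4Nz .
$$
Now set $\mathcal U_J=\{0\}$ and continue with conjugate gradients, keeping the last step. This terminates after at most $d$ steps. Its residual polynomials equal $1$ at zero, and their roots are real and at least $N^{-2}$. Hence $0\le r_j^b\le r_J^b$, and so $x_j^b\ge x_J^b$ for $j\ge J$. ∎

### 7.2. A diagonal operator

All lower bounds hold for one compact operator. Let $T$ act on $\ell^2$ by
$$
Te(\sigma)=\sigma e(\sigma),\qquad\sigma\in\{1,\tfrac12,\tfrac14,\dots\}, \tag{7.4}
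$$
where the $e(\sigma)$ form an orthonormal basis.

**Theorem 7.2.** *Let $T$ be given by (7.4), and let $\mu\ge0$ and $\tau>1$. There is $c_\mu>0$ such that the following hold, in each case for runs with $\dim\mathcal U_j\le1$.*

*(a) For all sufficiently small $\varepsilon$, all $0<\delta\le\varepsilon/\tau$ and all $m\ge0$, there are $x^\dagger\in\mathcal X_\mu$, data $y^\delta$ and a run with at most $m$ compressions before the stop such that*
$$
\|x_n-x^\dagger\|\ge c_\mu\,\mathcal E_\mu(\delta,\varepsilon,m).
$$

*(b) For all sufficiently small $\delta$, there are $x^\dagger\in\mathcal X_\mu$, data $y^\delta$ and a run such that*
$$
\inf_j\|x_j-x^\dagger\|\ge c_\mu\,\delta^{\mu/(\mu+2)}.
$$

*(c) Suppose that $\varepsilon(\delta)\ge\tau\delta$ and $\liminf_{\delta\to0}\varepsilon(\delta)\,\delta^{-(\mu+1)/2}=0$. Then there are a single $x^\dagger\in\mathcal X_\mu$, noise levels $\delta_l\to0$, data and runs for which $\|x_n-x^\dagger\|\to\infty$.*

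*Proof.* (a) First let $\sigma$ be the largest singular value with $\sigma^{\mu+1}\le\varepsilon$, and take $y^\delta=y=\sigma^{\mu+1}e(\sigma)$. Then $n=0$ and the error is $\sigma^\mu$. This gives the first term of (1.2), which settles the case of bounded $m$.

For large $m$, let $\sigma$ instead be the smallest singular value with $R:=\sigma^{\mu+1}/2\ge2\varepsilon$. Let $N$ be the largest power of two not exceeding $\min\{\sqrt m/2,1/\sigma\}$. Put
$$
y=R\Big(\tfrac{3}{\sqrt2}N^{-3}e(N\sigma)+e(\sigma)+\tfrac12e(2\sigma)\Big),\qquad y^\delta=y+\delta\,e(\sigma/N). \tag{7.5}
$$
Then $x^\dagger\in\mathcal X_\mu$. Restrict to these four coordinates, divide $T$ by $\sigma$, and divide the data by $R$. Lemma 7.1 applies with no middle block, $\Delta=1/N$ and $z=\delta/R$.

In the original scale, the residual exceeds $R/2\ge\varepsilon$ up to step $J$. Hence $J<n\le N^2+4\le m$. The error is at least
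$$
\frac R\sigma\,cNz=\frac{cN\delta}{\sigma},
$$
which has the order of the second term of (1.2).

(b) Use (7.5) with $R=\sigma^{\mu+1}/2$ and $N=1/\sigma$, where $\sigma$ is the smallest singular value with $\sigma^{\mu+2}\ge\delta$. Then $z\le2\sigma\le1$. For $j\le J$, the error in the core components is at least $R/(4\sigma)=\sigma^\mu/8$. For $j\ge J$, the error in the bottom component is at least $c\delta/\sigma^2$. Both bounds have the order $\delta^{\mu/(\mu+2)}$.

(c) Put $R=2\varepsilon(\delta)$. Along some sequence $\delta\to0$ we have $R^{1/(\mu+1)}=o(\sqrt\delta)$. Choose a singular value $\sigma$ within a factor two of the geometric mean of $R^{1/(\mu+1)}$ and $\sqrt\delta$. Then
$$
R/\sigma^{\mu+1}\to0,\qquad\delta/\sigma^2\to\infty. \tag{7.6}
$$
We select triples $(\delta_l,R_l,\sigma_l)$ from this sequence inductively and set
$$
y=\sum_{l\ge1}y_l,\qquad y_l=R_l\big(e(\sigma_l)+\tfrac12e(2\sigma_l)\big).
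$$
We require $\sigma_1\le1/4$ and $R_l\le2^{-l-1}\sigma_l^{\mu+1}$. For $l\geq2$ we also require $\delta_l\le\delta_{l-1}/2$, $2\sigma_l<\sigma_{l-1}^2$ and $\|y_l\|\le2^{-l-1}\delta_{l-1}$. All of this holds for triples far enough along the sequence. It ensures that $x^\dagger\in\mathcal X_\mu$, that $x^\dagger\perp e(\sigma_l^2)$, and that $\sum_{i>l}\|y_i\|\le\delta_l/4$.

Suppose that the first $l-1$ triples are fixed. Until the end of the proof, constants may depend on them. They involve $K=2(l-1)$ eigenvalues of $A$, all in some interval $[\lambda_0,1/4]$ with $\lambda_0>0$. Let $p$ be the polynomial of degree $K$ that vanishes at these eigenvalues and has $p(0)=1$. For a candidate $l$th triple $(\delta,R,\sigma)$, put
$$
y^\delta=y_1+\dots+y_l+\frac{3R\sigma^3}{\sqrt2\,p(1)}\,e(1)+\frac\delta2\,e(\sigma^2).
$$
Since $R\sigma^3=o(\delta)$, these data have noise level at most $\delta$ far enough along the sequence.

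Begin with $K$ steps of conjugate gradients, keeping the last step each time. The residual polynomial $p_K$ is determined by a linear system in the moments $\langle B^iy^\delta,y^\delta\rangle$, $1\le i\le2K$. For the data $y_1+\dots+y_{l-1}$, this system is nonsingular and has the solution $p$. The remaining terms of $y^\delta$ change the moments by $O(\sigma^2R^2)$. Hence $p_K=p+O(\sigma^2R^2)$ coefficientwise.

Restart with $\mathcal U_K=\{0\}$, divide $T$ by $\sigma$ and $r_K$ by $R$, and put $N=1/\sigma$. On the coordinates present in $y^\delta$, we obtain the setting of Lemma 7.1 with
$$
N^2g_0^t\to3/\sqrt2,\qquad N^2\|g_0^M\|=O(R/\sigma)\to0,\qquad g_0^c\to(1,1),\qquad z=(1+o(1))\frac{\delta}{2R}.
$$
Continue with the run given by the lemma. The residual exceeds $R/2=\varepsilon(\delta)$ up to step $K+J$, so the stop comes later.

The $e(\sigma^2)$-component of $x_K$ is $O(\delta\sigma^2)$. The same component of $x_n$ is therefore at least $c\delta/(4\sigma^2)-O(\delta\sigma^2)$. By (7.6), we can choose the $l$th triple so that this exceeds $l$. ∎

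Part (b) shows that no stopping criterion, even one that knows $x^\dagger$, improves the rate $\delta^{\mu/(\mu+2)}$ for all rules. Part (c) and Theorem 5.4(b) together give the following characterization.

**Corollary 7.3.** *Let $\mu\ge0$, $\tau>1$ and $\tau\delta\le\varepsilon(\delta)\to0$. The stopped iterates converge to $x^\dagger$ for every $T$, every $x^\dagger\in\mathcal X_\mu$, every rule and all data satisfying (1.1) if and only if*
$$
\delta^{(\mu+1)/2}=O(\varepsilon(\delta)).
$$
*In particular, all rules are regularizations if and only if $\sqrt\delta=O(\varepsilon)$. The discrepancy principle converges in this generality if and only if $\mu\ge1$.*

## 8. Conclusions

For the residual-minimizing iteration, the conditioning of a self-generated recycle space is controlled by the current residual, whatever the compression rule. The remaining danger is the accumulation of noise over many compressions, and (1.2) gives its exact worst-case size. Keeping the current iterate keeps the reconstructions bounded. Keeping only Ritz vectors, or compressing a bounded number of times, preserves order optimality.

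The rules of Section 7 are designed to fail, and we do not claim that any published rule attains the lower bounds. In particular, we do not know whether Ritz vectors combined with the current iterate give order optimality uniformly in $m$. Our analysis also does not cover rounding errors, or spaces that are inherited from another right-hand side and then mixed into the compressions.
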